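# Shot noise and the limits of coupling based control variates for transport coefficients in periodic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much variance can be removed from a nonequilibrium estimator of a transport coefficient $\alpha$ by coupling the dynamics forced with strength $\eta$ to the unforced one. Consider overdamped or underdamped Langevin dynamics with smooth periodic forces, and a displacement current of period $L$. Under a non-degeneracy condition, every coupling that advances both copies by blocks of duration $o(1/|\eta|)$ has asymptotic variance at least $(L|\alpha|-o(1))/|\eta|$ as $\eta\to0$. Blocks of bounded duration approach this constant. For the mobility and the color conductivity, the optimal ratio to the variance of the standard estimator is then $\beta L|\eta|/2$, whatever the potential and the friction. The lower bound of order $1/|\eta|$ extends to generic observables of overdamped dynamics, for co-adapted couplings and forcings that drive a current.

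We also treat large Brownian fluids in dimension $d$, with smooth finite-range interactions, bounded local density fluctuations and a slowly varying forcing. If each particle shares its noise with at most one particle of the other copy, the density of unmatched particles and interacting pairs is at least of order $\min\{|\eta|L,|\eta|^{d/(d+1)}\}$. Rematching nearby particles attains this order for the ideal gas with a divergence-free forcing.

## 1 Introduction

A transport coefficient measures the steady current produced by a weak external force. Nonequilibrium molecular dynamics (NEMD) estimates it by applying a force of magnitude $\eta$, averaging the current over a long trajectory, and dividing by $\eta$. The force must be small for the response to be linear, and the asymptotic variance is then of order $\eta^{-2}$. Reducing this variance is one of the main problems of the field [4, 15].

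An old remedy, going back to [6], is to subtract the same average computed along a correlated trajectory of the unforced dynamics. Goodman and Lin [12] developed this idea for lattice models. Darshan, Eberle and Stoltz [7, 8] analyzed it for diffusions on $\mathbb R^d$. They showed that synchronous coupling gives a bounded variance when the drift is globally contractive. When the drift is only contractive at infinity, a discrete version of the sticky coupling of [10] gives a variance $O(\eta^{-1})$, because the two copies disagree only during a fraction $O(\eta)$ of the time. The talk [7] proposes several ways forward: hybrid couplings, couplings on manifolds, kinetic dynamics, and particle-by-particle couplings for large systems.

These are upper bounds for particular couplings. They do not say what a better coupling could achieve. We answer this question under periodic boundary conditions, which is the setting in which mobilities and conductivities are usually computed.

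1. **The optimal variance** (Theorems 1 and 2). For displacement currents of overdamped or underdamped dynamics satisfying Assumption 1 below, we compute the optimal coefficient of $1/|\eta|$ over all couplings that proceed by blocks of duration $o(1/|\eta|)$. It equals $L|\alpha|$ for a scalar current of period $L$. For a vector current it is given by the Voronoi cell of the period lattice.
2. **Other observables** (Theorem 3). For overdamped dynamics with a forcing that drives a current, no co-adapted coupling beats the order $1/|\eta|$ for a generic smooth observable. This covers all co-adapted hybrids of synchronous and sticky couplings.
3. **Large systems** (Theorems 4 and 5). For Brownian fluids satisfying Assumption 2 below, no particle-by-particle coupling has a disagreement density $O(\eta)$ uniformly in the volume. The exponent is at best $d/(d+1)$, and this value is attained for the ideal gas with a divergence-free forcing.

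The first result has a simple interpretation. Two copies that stay together can have different mean currents only if one of them occasionally slips by a full period. These slips produce shot noise, with variance equal to the period times the mean. A coupling can thus remove the thermal noise of the current, but not its shot noise.

The closest earlier work on optimality is that of Nüsken and Pavliotis [16], who relate variance-optimal Markovian couplings of samplers to optimal transport and prove structural properties of the optimizers. Upper bounds of order $\eta^{-1}$ are known for coupled jump processes [1]. Fluctuation–response inequalities [9] bound the fluctuations of a single process, not those of a coupled difference. Several ideas used below come from elsewhere. The minimal variance of an integer-valued random variable appears in [19], and phase slips of detuned oscillators under common noise appear in [11]. Section 5 uses Burkholder's weak type argument [5], the approximation of sticky couplings from [10], and periodic rematching inside boxes as in [2].

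**Outline.** Section 2 introduces the dynamics, the currents and their linear response. Section 3 determines the optimal variance, Section 4 treats generic observables, and Section 5 treats large particle systems. Section 6 lists limitations and open questions. Two genericity statements are proved in the appendices. The letters $C,c$ denote positive constants that may change from line to line.

## 2 Linear Response of Currents in Periodic Systems

### 2.1 Dynamics and Currents

Let $\Gamma\subset\mathbb R^d$ be a lattice of full rank, let $\mathbb T=\mathbb R^d/\Gamma$, and let $b,F:\mathbb T\to\mathbb R^d$ be smooth. For $|\eta|\le1$ we consider the overdamped dynamics
$$dq_t=(b+\eta F)(q_t)\,dt+\sigma\,dW_t,\qquad \sigma=\sqrt{2/\beta},\tag{O}$$
and the underdamped dynamics
$$dq_t=p_t\,dt,\qquad dp_t=\big[(b+\eta F)(q_t)-\gamma p_t\big]dt+\sigma\,dW_t,\qquad\sigma=\sqrt{2\gamma/\beta}.\tag{U}$$
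The state $X_t$ lies in $E=\mathbb T$ for (O) and in $E=\mathbb T\times\mathbb R^d$ for (U). We write $\mathbb P^\eta_x$, $P^\eta_t$, $\mathcal L_\eta$ and $\nu_\eta$ for the law, semigroup, generator and invariant probability measure. For $x\in E$, let $q(x)$ be the position in a fixed bounded fundamental domain. From now on $q_t\in\mathbb R^d$ is the continuous lift with $q_0=q(X_0)$.

Set $\mathcal K_n=1+|p|^n$ for (U) and $\mathcal K_n=1$ for (O). We use the standard geometric ergodicity of these dynamics [13, 15]: for each even $n\geq 2$ there are $C,\lambda>0$ such that, for $|\eta|\le1$ and $|\varphi|\le\mathcal K_n$,
$$|P^\eta_t\varphi-\nu_\eta(\varphi)|\le Ce^{-\lambda t}\mathcal K_n,\qquad \nu_\eta(\mathcal K_n)\le C.\tag{1}$$
Let $S_t=\sigma^{-1}\int_0^tF(q_s)\cdot dW_s$ under $\mathbb P^0_x$. By Girsanov's theorem, the density of $\mathbb P_x^\eta$ with respect to $\mathbb P_x^0$ on $[0,t]$ is $Z^\eta_t=\exp(\eta S_t-\eta^2\langle S\rangle_t/2)$. Since $\langle S\rangle_t\le Ct$,
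$$\sup_x\sup_{s\le t}\|Z^\eta_s-1-\eta S_s\|_{L^2(\mathbb P^0_x)}\le C_t\eta^2.\tag{2}$$

Let $A:\mathbb R^d\to\mathbb R^r$ be a surjective linear map such that $\Lambda=A\Gamma$ is a lattice. The associated *current* is the displacement
$$J_t=A(q_t-q_0).$$
For (U) this is $\int_0^tAp_s\,ds$, the usual NEMD observable. Put $j_\eta=A(b+\eta F)$ for (O) and $j_\eta=Ap$ for (U), and define
$$v_\eta=\nu_\eta(j_\eta),\qquad u_\eta=\int_0^\infty(P^\eta_tj_\eta-v_\eta)\,dt,\qquad w_\eta(x)=Aq(x)+u_\eta(x).$$
The winding $N_t=A(q_t-q(X_t))$ takes values in $\Lambda$, and $\mathbb E^\eta_x|N_t|^4\le C_t\mathcal K_4(x)$. Under $\mathbb P^\eta_x$, the process
$$M^\eta_t=J_t-v_\eta t+u_\eta(X_t)-u_\eta(X_0)=N_t+w_\eta(X_t)-w_\eta(X_0)-v_\eta t\tag{3}$$
is a martingale.

### 2.2 The Transport Coefficient

Set $\alpha_\eta=(v_\eta-v_0)/\eta$. Its limit $\alpha$ is the transport coefficient.

**Lemma 1.** *The following hold for $|\eta|\le1$.*

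(a) *If $|\varphi|\le\mathcal K_2$, then $|P^\eta_t\varphi-P^0_t\varphi|\le C|\eta|\mathcal K_2$ for all $t$, and $|\nu_\eta(\varphi)-\nu_0(\varphi)|\le C|\eta|$. Moreover $|w_\eta|\le C\mathcal K_2$ and $|w_\eta-w_0|\le C|\eta|^{2/3}\mathcal K_2$.*

(b) *We have $\alpha_\eta=\alpha+O(\eta)$, where $\alpha=\mathbb E^0_{\nu_0}[S_1M^0_1]$.*

(c) *Under each $\mathbb P^0_x$, the law of $n^{-1/2}(S_n,N_n-v_0n)$ converges in quadratic Wasserstein distance to that of a centered Gaussian pair $(S_\infty,N_\infty)$ with $\mathbb E[S_\infty N_\infty]=\alpha$.*

*Proof.* (a) For $h\le1$, the operator $P^\eta_h-P^0_h$ annihilates constants. By (1), (2) and the Cauchy–Schwarz inequality, its norm on functions bounded by a multiple of $\mathcal K_2$ is at most $C|\eta|$. Take $h=t/\lceil t\rceil$ and write
$$P^\eta_t-P^0_t=\sum_{k<\lceil t\rceil}P^\eta_{kh}(P^\eta_h-P^0_h)(P^0_{t-(k+1)h}-\nu_0).$$
With (1) this gives the first two bounds. The bound on $w_\eta$ follows from (1). The integrand of $u_\eta-u_0$ is at most $C\min\{|\eta|,e^{-\lambda t}\}\mathcal K_2$, which gives the last bound.

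(b) By stationarity, $v_\eta-v_0=\mathbb E^\eta_{\nu_\eta}[M^0_1]$. By (2), $\mathbb E^\eta_x[M^0_1]=\eta\,\mathbb E^0_x[S_1M^0_1]+O(\eta^2\mathcal K_2(x))$. Integrate against $\nu_\eta$ and use (a).

(c) The increments of the martingale $(S_n,M^0_n)$ have bounded fourth moments. The averages of their conditional covariances converge by ergodicity, almost surely and in mean. The martingale central limit theorem therefore applies, with convergence of second moments. Finally, $N_n-v_0n-M^0_n$ is bounded in $L^2$. ∎

### 2.3 A Non-Degeneracy Assumption

Any lower bound needs an assumption. If $b=0$ and $F$ is constant, synchronous coupling has zero asymptotic variance. We must also exclude that $\Gamma$ has been replaced by a sublattice. Let $\Lambda^*=\{\xi:\xi\cdot\Lambda\subset2\pi\mathbb Z\}$.

**Assumption 1.** The vectors $\xi\in\Lambda^*$ for which $c_\xi:=\nu_0(e^{i\xi\cdot w_0})\ne0$ generate the group $\Lambda^*$.

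Equivalently, the law of $w_0$ modulo $\Lambda$ under $\nu_0$ has no nontrivial translation symmetry. The next result, proved in Appendix A, covers the standard examples. Hats denote Fourier coefficients.

**Proposition 1.** *Consider (O) or (U) with $b=-s\nabla U$. Assumption 1 holds for all $s$ outside a discrete subset of $\mathbb R$ in each of the following cases.*

(a) *The vectors $\xi\in\Lambda^*$ with $\widehat U(A^\top\xi)\ne0$ generate $\Lambda^*$. For $A=\mathrm{Id}$, this says that $\Gamma$ is the full group of periods of $U$.*

(b) *The system consists of an even number of particles $q^i$ in a periodic cube of side $L$, and $Aq=\sum_i(-1)^iq^i_1$ is the color current. The energy is $U=\sum_{i<j}V(q^i-q^j)$, with $V$ smooth, even, periodic and $\widehat V(2\pi e_1/L)\neq0$.*

## 3 Optimal Variance of Coupling Based Estimators

### 3.1 Quantitative Results

**Definition 1.** Let $\tau\ge0$. Let $X,Y$ be adapted to a filtration $(\mathcal F_t)$, with initial conditions having moments of all orders. They form a *$\tau$-adapted coupling* if, for every $t\in\{0,\tau,2\tau,\dots\}$, the conditional laws of $X_{t+\cdot}$ and $Y_{t+\cdot}$ given $\mathcal F_t$ are $\mathbb P^\eta_{X_t}$ and $\mathbb P^0_{Y_t}$. For $\tau=0$ we require this for all $t\ge0$ and call the coupling *co-adapted*.

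Synchronous, reflection and sticky couplings are co-adapted. A $\tau$-adapted coupling may correlate the two paths arbitrarily inside each block of length $\tau$, so it may look ahead by up to $\tau$. It need not keep the paths close, and it may depend on the current being estimated.

The estimator and its lower and upper asymptotic variances are
$$\widehat\Psi_{\eta,t}=\frac{J_t(X)-J_t(Y)}{\eta t},\qquad \mathcal V^-_\eta=\liminf_{t\to\infty}t\,\mathbb E|\widehat\Psi_{\eta,t}-\alpha_\eta|^2,\qquad \mathcal V^+_\eta=\limsup_{t\to\infty}t\,\mathbb E|\widehat\Psi_{\eta,t}-\alpha_\eta|^2 .$$

Let $\mathrm{Vor}=\{y:2y\cdot k\le|k|^2\text{ for all }k\in\Lambda\}$ be the Voronoi cell of $\Lambda$. It is defined by a finite set $\Lambda_0$ of these constraints. By linear programming duality,
$$\|a\|_\Lambda:=2\max_{y\in\mathrm{Vor}}y\cdot a=\min\Big\{\sum_{k\in\Lambda_0}r_k|k|^2:\ r_k\ge0,\ \sum_{k\in\Lambda_0}r_kk=a\Big\}.\tag{4}$$
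This norm is the smallest variance per unit time of a continuous-time random walk on $\Lambda$ with drift $a$. For $\Lambda=L\mathbb Z^r$ it equals $L\sum_i|a_i|$.

**Theorem 1.** *Consider (O) or (U) under Assumption 1. Let $|\eta|\tau(\eta)\to0$ as $\eta\to0$. Then every family of $\tau(\eta)$-adapted couplings satisfies*
$$\liminf_{\eta\to0}|\eta|\,\mathcal V^-_\eta\ge\|\alpha\|_\Lambda .$$

**Theorem 2.** *Consider (O) or (U). For every $\varepsilon>0$ there are $\tau<\infty$, independent of $\eta$, and $\tau$-adapted couplings such that*
$$\limsup_{\eta\to0}|\eta|\,\mathcal V^+_\eta\le\|\alpha\|_\Lambda+\varepsilon .$$

Now let $b=-\nabla U$, let $F$ be constant with $F\cdot\Gamma=L\mathbb Z$, and let $A=F^\top$. This includes the mobility along a side of a periodic cube and the color conductivity. By Einstein's relation [15, 18], $J_t/\sqrt t$ has limiting variance $2\alpha/\beta>0$ at equilibrium. By (2), (3) and Lemma 1, the standard estimator $J_t(X)/(\eta t)$ therefore has asymptotic variance $\mathcal V^{\rm std}_\eta\sim2\alpha/(\beta\eta^2)$. The coefficient $\alpha$ cancels in the ratio of the two variances.

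**Corollary 1.** *In this setting and under Assumption 1, the couplings of Theorem 1 satisfy*
$$\frac{\mathcal V^-_\eta}{\mathcal V^{\rm std}_\eta}\ge(1-o(1))\,\frac{\beta L|\eta|}{2}\qquad\text{as }\eta\to0,$$
*and the constant is optimal.*

The best possible gain is thus twice the thermal energy $\beta^{-1}$ divided by the work $|\eta|L$ done by the force over one period.

**Remark 1.** In one dimension no look-ahead is needed. Consider (O) with $\Gamma=L\mathbb Z$, $b=-U'$ and $A=F=1$, under synchronous coupling. The function $w(q)=q+u_0(q)$ has positive derivative, proportional to $e^{\beta U}$. The process $\theta=w(q^X)-w(q^Y)$ satisfies
$$d\theta=\eta w'(X)\,dt+\sigma\big(w'(X)-w'(Y)\big)dW.$$
Its diffusion coefficient is at most $C\operatorname{dist}(\theta,L\mathbb Z)$ in absolute value, so it has no local time on $L\mathbb Z$. Apply the Itô–Tanaka formula to the periodic extension of $z(L-z)$. This gives $\mathbb E\langle\theta\rangle_t\le L^2+L|\eta|\,\mathbb E\int_0^tw'(X_s)\,ds$. Moreover $\nu_\eta(w')=\alpha_\eta$, and the drift of $\theta$ has variance $O(\eta^2t)$. Hence $\limsup_{\eta\to0}|\eta|\mathcal V^+_\eta\le L\alpha$.

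### 3.2 Proof of Theorem 1

Define
$$D_t=N_t(X)-N_t(Y)+w_\eta(X_t)-w_0(Y_t).$$
Let $T>0$ be a multiple of $\tau$, or any positive number if $\tau=0$. Put
$$\delta=\eta\alpha_\eta T,\qquad\Delta_k=D_{(k+1)T}-D_{kT}-\delta.$$
By (3) and Definition 1, $\mathbb E[\Delta_k\mid\mathcal F_{kT}]=0$. The difference between $\eta t(\widehat\Psi_{\eta,t}-\alpha_\eta)$ and $\sum_{k<\lfloor t/T\rfloor}\Delta_k$ is bounded in $L^2$ as $t\to\infty$. Therefore
$$\eta^2T\,\mathcal V^-_\eta=\liminf_{n\to\infty}\frac1n\sum_{k<n}\mathbb E|\Delta_k|^2,\tag{5}$$
and the same identity holds for $\mathcal V^+_\eta$ with the upper limit.

Choose the smallest admissible $T\ge|\eta|^{-1/2}$. Then $T\to\infty$ and $|\delta|\le C|\eta|T\to0$. Call $\bar a$ the right side of (5). We write $\langle\cdot\rangle$ for the upper limit of Cesàro means in $k$ along a sequence realizing $\bar a$.

*Step 1: a small variance forces $D$ to stay near $\Lambda$.* Let $\xi\in\Lambda^*$ with $c_\xi\neq0$, and set $h_\eta=e^{i\xi\cdot w_\eta}$. Since windings lie in $\Lambda$, we have $h_\eta(X_t)=e^{i\xi\cdot D_t}h_0(Y_t)$. Use this identity at time $(k+1)T$ and condition on $\mathcal F_{kT}$:
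$$\big|P^\eta_Th_\eta(X_{kT})-e^{i\xi\cdot(D_{kT}+\delta)}P^0_Th_0(Y_{kT})\big|\le|\xi|\,\mathbb E\big[|\Delta_k|\bigm|\mathcal F_{kT}\big].$$
By (1) and Lemma 1(a), both $P^\eta_Th_\eta$ and $P^0_Th_0$ differ from $c_\xi$ by at most $C(e^{-\lambda T}\mathcal K_2+|\eta|^{2/3})$. It follows that
$$|c_\xi|\,\big\langle\mathbb E|e^{i\xi\cdot D_{kT}}-1|\big\rangle\le C\sqrt{\bar a}+o(1).$$
By Assumption 1, finitely many such vectors $\xi_j$ generate $\Lambda^*$. Hence $\operatorname{dist}(z,\Lambda)\le C\sum_j|e^{i\xi_j\cdot z}-1|$ for all $z$, and
$$\big\langle\mathbb E\operatorname{dist}(D_{kT},\Lambda)\big\rangle\le C\sqrt{\bar a}+o(1).\tag{6}$$

*Step 2: drifting while staying near $\Lambda$ costs variance.* Fix $y$ in the interior of $\mathrm{Vor}$ and let $f(z)=\operatorname{dist}(z-y,\Lambda)^2$. Let $k(z)$ be a lattice point nearest to $z-y$, chosen measurably, and set $g(z)=z-y-k(z)$. For all $h$,
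$$f(z+h)\le|g(z)+h|^2=f(z)+2g(z)\cdot h+|h|^2.$$
The function $g$ is bounded. If $z$ is close to $k\in\Lambda$, then $k(z)=k$. Thus $|g(z)+y|\le C_y\operatorname{dist}(z,\Lambda)$ for all $z$.

Take $z=D_{kT}$ and $h=\delta+\Delta_k$. The terms linear in $\Delta_k$ have mean zero, so
$$\mathbb Ef(D_{(k+1)T})-\mathbb Ef(D_{kT})\le-2y\cdot\delta+2C_y|\delta|\,\mathbb E\operatorname{dist}(D_{kT},\Lambda)+|\delta|^2+\mathbb E|\Delta_k|^2 .$$
Since $f$ is bounded, averaging over $k$ and using (6) gives
$$2y\cdot\delta\le\bar a+C|\delta|\sqrt{\bar a}+o(|\eta|T)\le(1+\varepsilon)\bar a+o(|\eta|T)$$
for every fixed $\varepsilon>0$. The same inequality holds for $-y$. Dividing by $|\eta|T$, we obtain
$$(1+\varepsilon)\liminf_{\eta\to0}|\eta|\mathcal V^-_\eta\ge2|y\cdot\alpha|.$$
Let $\varepsilon\to0$ and take the supremum over $y$. ∎

### 3.3 Proof of Theorem 2

The coupling solves an optimal transport problem on each block. Let
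$$\Theta(x,y)=\big(\mathcal K_4(x)+\mathcal K_4(y)\big)\mathbf 1_{\{x\ne y\}}.$$
By (1), there is an integer $t_0$ such that the maximal coupling of $P^0_{t_0}(x,\cdot)$ and $P^0_{t_0}(y,\cdot)$ gives $\Theta$ a mean at most $\Theta(x,y)/2$. For $B>0$ and $\tau$ a multiple of $t_0$, define
$$\mathcal C_\eta(x,y)=\inf\mathbb E\Big[|N_\tau(X)-N_\tau(Y)|^2+B\,\Theta(X_\tau,Y_\tau)\Big],\tag{7}$$
where the infimum runs over all couplings of $\mathbb P^\eta_x$ and $\mathbb P^0_y$ on $[0,\tau]$.

**Lemma 2.** *There is $B_0$ with the following property. If $B\ge B_0$, $\tau\ge2t_0$, and $|\eta|$ is small enough depending on $B$ and $\tau$, then $\mathcal C_\eta(x,y)\le\frac B2\Theta(x,y)$ for all $x\neq y$.*

*Proof.* Write $\Theta=\Theta(x,y)$. First couple two unforced paths. On successive intervals of length $t_0$, couple their endpoints maximally, and use the same path once they agree. Then
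$$\mathbb P(X_{nt_0}\neq Y_{nt_0})\le\mathbb E\,\Theta(X_{nt_0},Y_{nt_0})\le2^{-n}\Theta.$$
Each winding increment has $L^4$ norm at most $C\Theta^{1/4}$. By the Hölder and Minkowski inequalities,
$$\|N_\tau(X)-N_\tau(Y)\|_{L^2}\le\sum_nC\Theta^{1/4}(2^{-n}\Theta)^{1/4}\le C\Theta^{1/2},$$
with $C$ independent of $\tau$.

Now replace the first path by a maximally coupled path of law $\mathbb P^\eta_x$. By (2), the two differ with probability at most $C_\tau|\eta|$. The cost in (7) has $L^2$ norm at most $C_{\tau,B}\Theta$ under any coupling. Hence
$$\mathcal C_\eta(x,y)\le\big(C+B2^{-\tau/t_0}+C_{\tau,B}|\eta|^{1/2}\big)\Theta,$$
and $B_0=8C$ works. ∎

**Lemma 3.** *For every fixed $B$,*
$$\limsup_{\tau\to\infty}\ \limsup_{\eta\to0}\ \frac1{|\eta|\tau}\int\mathcal C_\eta(x,x)\,\nu_0(dx)\le\|\alpha\|_\Lambda .$$

*Proof.* We take $\eta>0$; otherwise change $F$ into $-F$. Fix $x$ and $\tau$, and let $\mu_\eta$ be the law of $(X_\tau,N_\tau)$ under $\mathbb P^\eta_x$. Any coupling of $\mu_\eta$ and $\mu_0$ extends to a coupling of the paths. Their maximal coupling and (2) give
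$$\mathcal C_\eta(x,x)\le\int\big(2|k|^2+B\mathcal K_4(z)\big)\,|\mu_\eta-\mu_0|(dz,dk)\le C_{\tau,B}\,\eta\,\mathcal K_4(x).\tag{8}$$

Define the signed measure $m(dz,k)=\mathbb E^0_x[S_\tau;\,X_\tau\in dz,\,N_\tau=k]$. By (2), $\mu_\eta=\mu_0+\eta m+O(\eta^2)$ in the weighted variation norm used in (8). The marginal $\bar m$ of $m$ on $\Lambda$ has total mass zero, and
$$|\bar m|(\Lambda)\le\int\mathcal K_4\,d|m|\le C\sqrt\tau\,\mathcal K_4(x).\tag{9}$$
For a measure $n$ of mass zero, let $\|n\|_{\rm KR}=\sup n(\varphi)$, the supremum being over functions $\varphi$ that are $1$-Lipschitz for $\|\cdot\|_\Lambda$.

*Step 1: transport by short lattice steps.* We claim that
$$\limsup_{\eta\to0}\eta^{-1}\mathcal C_\eta(x,x)\le\|\bar m\|_{\rm KR}+C_B\sqrt\tau\,\mathcal K_4(x).\tag{10}$$
Let $\varepsilon>0$. Choose a finitely supported measure $\tilde m$ on $\Lambda$, of mass zero, with $\sum_k(1+|k|^2)|\bar m-\tilde m|(k)\le\varepsilon$. By Kantorovich–Rubinstein duality, $\tilde m^-$ can be transported to $\tilde m^+$ at cost $\|\tilde m\|_{\rm KR}$ for the norm $\|\cdot\|_\Lambda$.

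Every $k\in\Lambda$ is a sum of lattice vectors whose squared lengths add up to at most $\|k\|_\Lambda+C$. Indeed, rounding down the optimal coefficients in (4) leaves a lattice vector of bounded length. Splitting each move of the transport plan in this way gives a finite representation
$$\tilde m=\sum_jr_j(\delta_{k'_j}-\delta_{k_j}),\qquad r_j>0,\qquad\sum_jr_j|k'_j-k_j|^2\le\|\tilde m\|_{\rm KR}+C|\tilde m|(\Lambda).\tag{11}$$

By Girsanov's theorem, the law of the lifted state at time $\tau$ is equivalent to a non-degenerate Gaussian law. Each $\mu_0(\cdot,k)$ is therefore equivalent to Lebesgue measure. So there are $c>0$ and a probability measure $\pi$ on $E$, with $\pi(\mathcal K_4)\le2$, such that $\mu_0(\cdot,k_j)\ge c\pi$ for all $j$.

For small $\eta$ we may thus move the mass $\eta r_j\pi(dz)$ from $(z,k_j)$ to $(z,k'_j)$, simultaneously for all $j$, and leave the rest in place. This couples $\mu_0$ with $\mu'=\mu_0+\eta\,\pi\otimes\tilde m$. It does not change $z$, and it changes the winding by $\eta\sum_jr_j|k'_j-k_j|^2$ in mean square.

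Next couple $\mu'$ with $\mu_\eta$. Leave their common part in place, and couple the two remainders so that their windings are maximally coupled. The mean square change of winding is at most $2\varepsilon\eta+O(\eta^2)$. The mean of $\Theta$ is at most
$$\int\mathcal K_4\,d|\mu_\eta-\mu'|\le\eta\Big(\int\mathcal K_4\,d|m|+2|\tilde m|(\Lambda)\Big)+O(\eta^2).$$
Glue the two couplings and apply Minkowski's inequality to the windings. Letting $\eta\to0$ and then $\varepsilon\to0$, we obtain (10) from (9) and (11).

*Step 2: long blocks.* By translation and scaling,
$$\frac{\|\bar m\|_{\rm KR}}\tau=\sup_\varphi\,\mathbb E^0_x\Big[\frac{S_\tau}{\sqrt\tau}\,\varphi\Big(\frac{N_\tau-v_0\tau}{\sqrt\tau}\Big)\Big],$$
where $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$. By (3), this quantity is at most $C\mathcal K_2(x)$. By Lemma 1(c), the expectation converges to $\mathbb E[S_\infty\varphi(N_\infty)]$, uniformly in $\varphi$. For smooth $\varphi$, Gaussian integration by parts gives
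$$\mathbb E[S_\infty\varphi(N_\infty)]=\mathbb E[\alpha\cdot\nabla\varphi(N_\infty)]\le\|\alpha\|_\Lambda,$$
and the bound extends to all $\varphi$ by mollification. We conclude from (10) by applying Fatou's lemma twice, first in $\eta$ using (8), and then in $\tau$. ∎

*Proof of Theorem 2.* A Borel minimization problem admits universally measurable $\eta^2$-optimal selectors [3, Proposition 7.50]. Choose one for (7). Start from $X_0=Y_0\sim\nu_0$ and use the selected coupling on successive blocks. The result is $\tau$-adapted, and $Y$ is stationary.

Let $I_k$ be the difference between the winding increments of $X$ and $Y$ on the $k$-th block, and let $\Theta_k=\Theta(X_{k\tau},Y_{k\tau})$. Put $\kappa=\int\mathcal C_\eta(x,x)\,\nu_0(dx)+\eta^2$. By Lemma 2,
$$\mathbb E|I_k|^2+B\,\mathbb E\Theta_{k+1}\le\tfrac B2\,\mathbb E\Theta_k+\kappa .$$
Since $\Theta_0=0$, summation gives $\sum_{k<n}\big(\mathbb E|I_k|^2+\frac B2\mathbb E\Theta_{k+1}\big)\le n\kappa$.

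Take $T=\tau$ in (5). The increment $\Delta_k$ is the conditionally centered version of $I_k+w_\eta(X_{(k+1)\tau})-w_0(Y_{(k+1)\tau})$. By Lemma 1(a), for every $\theta>0$,
$$\mathbb E|\Delta_k|^2\le(1+\theta)\,\mathbb E|I_k|^2+C_\theta\big(\mathbb E\Theta_{k+1}+|\eta|^{4/3}\big),$$
with $C_\theta$ independent of $B$ and $\tau$. Choose $B\ge\max\{B_0,2C_\theta\}$. Then
$$|\eta|\mathcal V^+_\eta\le\frac{(1+\theta)\kappa}{|\eta|\tau}+C_\theta|\eta|^{1/3}.$$
Lemma 3 gives the result for $\theta$ small and $\tau$ large. ∎

## 4 Generic Observables

We now consider the estimator studied in [7, 8]. For $R\in C^\infty(\mathbb T)$, let
$$\widehat\Psi^R_{\eta,t}=\frac1{\eta t}\int_0^t\big[R(X_s)-R(Y_s)\big]ds,\qquad\alpha_{R,\eta}=\frac{\nu_\eta(R)-\nu_0(R)}\eta .$$

**Theorem 3.** *Consider (O), and suppose that the forcing drives a current, in the sense that $\alpha\ne0$ for $A=\mathrm{Id}$. For every $R$ in a residual subset of $C^\infty(\mathbb T)$ there are $c,\eta_0>0$ such that, for $0<|\eta|\le\eta_0$, every co-adapted coupling satisfies*
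$$\liminf_{t\to\infty}t\,\mathbb E|\widehat\Psi^R_{\eta,t}-\alpha_{R,\eta}|^2\ge\frac c{|\eta|}.$$

Let $\widetilde R_\eta$ solve the Poisson equation $-\mathcal L_\eta\widetilde R_\eta=R-\nu_\eta(R)$, and set $G=|\nabla\widetilde R_0|^2$. The residual set is provided by the following lemma, proved in Appendix B.

**Lemma 4.** *For $R$ in a residual subset of $C^\infty(\mathbb T)$, the functions $(P^0_sG)_{s\ge0}$ separate the points of $\mathbb T$.*

*Proof of Theorem 3.* Let $\mathcal V$ be the lower limit in the statement. We write $\langle\cdot\rangle$ for the upper limit of time averages along a sequence realizing it. The noises $W$ and $\widetilde W$ of the two copies are Brownian motions in a common filtration. By Itô's formula, $\eta t(\widehat\Psi^R_{\eta,t}-\alpha_{R,\eta})$ differs by a bounded term from
$$\sigma\int_0^t\nabla\widetilde R_\eta(X_s)\cdot dW_s-\sigma\int_0^t\nabla\widetilde R_0(Y_s)\cdot d\widetilde W_s .$$
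The bracket of this martingale grows at rate at least $\sigma^2\big(|\nabla\widetilde R_\eta(X_t)|-|\nabla\widetilde R_0(Y_t)|\big)^2$. Schauder estimates give $\|\nabla\widetilde R_\eta-\nabla\widetilde R_0\|_\infty\le C|\eta|$. Therefore
$$\big\langle\mathbb E|G(X_t)-G(Y_t)|^2\big\rangle\le C\eta^2(1+\mathcal V).$$
The conditional expectation of $G(X_{t+s})-G(Y_{t+s})$ given $\mathcal F_t$ is $P^\eta_sG(X_t)-P^0_sG(Y_t)$. By Jensen's inequality and Lemma 1(a), the same bound thus holds with $P^0_sG$ in place of $G$. For each $a>0$, finitely many of these functions separate all pairs of points at distance at least $a$, by Lemma 4 and compactness. Hence
$$\big\langle\mathbb P(\operatorname{dist}(X_t,Y_t)\ge a)\big\rangle\le C_a\eta^2(1+\mathcal V).\tag{12}$$

Choose $\xi\in\Gamma^*$ with $\xi\cdot\alpha\ne0$. Let $w(q)=\xi\cdot(q+u_0(q))$ and $\theta_t=w(q^X_t)-w(q^Y_t)$. This process has bounded diffusion coefficient and drift $\eta F\cdot\nabla w(X_t)$, where $\nu_\eta(F\cdot\nabla w)=\xi\cdot\alpha_\eta$. Let $f$ be smooth and $2\pi$-periodic, with $f(z)=z$ on $[-1,1]$. If $a$ is small, then $f'(\theta_t)=1$ and $f''(\theta_t)=0$ whenever $\operatorname{dist}(X_t,Y_t)<a$. Since $f$ is bounded, Itô's formula yields
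$$|\eta|\,|\xi\cdot\alpha_\eta|\le C\big\langle\mathbb P(\operatorname{dist}(X_t,Y_t)\ge a)\big\rangle .$$
Together with (12), this gives $1+\mathcal V\ge c/|\eta|$ for small $\eta$. ∎

## 5 Particle-by-Particle Couplings in Large Systems

### 5.1 Quantitative Results

So far the system was fixed while $\eta\to0$. The optimal constant in Corollary 1 grows with the side of the box, which suggests that the scaling changes in the thermodynamic limit. We examine this for the couplings proposed in [7], in which each particle is coupled to one particle of the other copy. We study the quantity on which the analysis of [8] rests, namely the amount of disagreement between the copies.

In this section $d\ge1$ is the physical dimension and $\eta>0$. There are $N=L^d$ particles in the box $\mathbb T_L=(\mathbb R/L\mathbb Z)^d$, where $L\ge3$ is an integer. They evolve by
$$dX^i_t=-\sum_{j\ne i}\nabla V(X^i_t-X^j_t)\,dt+\eta F(X^i_t)\,dt+\sigma\,dW^i_t,\qquad\sigma=\sqrt{2/\beta}.$$
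The potential $V$ is smooth, even and supported in the unit ball. The field $F$ is smooth with $|F|\le1$. The reference system $Y$ has $\eta=0$, is driven by noises $\widetilde W^j$, and starts from its Gibbs measure $\nu_0$.

**Definition 2.** For a co-adapted coupling, write $d\langle W^i,\widetilde W^j\rangle_t=Q^{ij}_t\,dt$. It is a *pairing coupling* if, almost surely and for almost every $t$, the block matrix $(Q^{ij}_t)$ has at most one nonzero block in each row and each column.

Partners and correlation matrices may depend on the whole past and may change at any time.

We regard $X_t$ and $Y_t$ as sets of points. A *defect* is either a point belonging to exactly one of the two sets, or a pair $\{x,x'\}$ with $x-x'\in\operatorname{supp}V$ contained in exactly one of them. Let $\mathcal D_t$ be the number of defects, and let
$$\rho=\liminf_{T\to\infty}\frac1{NT}\int_0^T\mathbb E\mathcal D_t\,dt .$$

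**Assumption 2.** For some $K\ge1$, the number of particles in a unit cube has second moment at most $K$ under $\nu_0$. The field $F$ is $(K/L)$-Lipschitz, and $|F|\ge1/2$ on a fraction at least $1/K$ of the box.

Constant unit forces and the sine shear $F(x)=\sin(2\pi x_2/L)e_1$ satisfy the conditions on $F$ uniformly in $L$. The moment condition holds uniformly in $L$ if $V=0$, or if $V\ge0$ and $V(0)>0$. In the latter case the energy controls the number of pairs in small cubes, and its Gibbs mean is at most its mean under the uniform measure, which is $O(N)$.

**Theorem 4.** *Under Assumption 2 there are $c,\eta_0,L_0>0$, depending only on $d,\beta,V,K$, such that for $0<\eta\le\eta_0$ and $L\ge L_0$ every pairing coupling satisfies*
$$\rho\ge c\min\{\eta L,\ \eta^{d/(d+1)}\}.$$

**Theorem 5.** *Suppose that $V=0$ and $\operatorname{div}F=0$. For every $L$ and $0<\eta\le1$ there is a pairing coupling such that*
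$$\sup_{t\ge0}\frac{\mathbb E\mathcal D_t}N\le C\min\{\eta L,\ \eta^{d/(d+1)}\},$$
*where $C$ depends only on $d$ and $\beta$.*

**Remark 2.** Theorem 5 relies on changing partners. Let $V=0$ and $F=e_1$, and let $p$ be the fraction of time during which $X^i\ne Y^i$ under a co-adapted coupling. Itô's formula for $\sin(2\pi(X^i_1-Y^i_1)/L)$ gives $\eta(1-2p)\le Cp/L$. Particles with the same label therefore disagree a fraction $p\ge c\min\{\eta L,1\}$ of the time.

### 5.2 Proof of Theorem 4

We observe the difference between the two density fields at a scale $\ell$. In a region without defects this difference vanishes, and the forcing increases its norm at rate $\eta\ell^d$. Since pair forces are antisymmetric, each defect can decrease the norm only at rate $1/\ell$. The theorem follows by balancing these rates.

*Step 1: test functions.* Let $\psi\ge0$ be smooth, even and supported in the unit ball, with $\int\psi=1$. Fix $\ell$ with $1\le\ell\le L/(20K)$ and $\eta\ell\le1$, and fix $x_0$ with $|F(x_0)|\ge1/2$. Write $\hat x=(x-x_0)/\ell$. Define a map into the Hilbert space $H=L^2(B(0,5))$ by
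$$\Phi(x)=\ell\,\psi(\hat x-\cdot\,).$$
It vanishes for $|\hat x|\ge6$, and it satisfies $\|\nabla\Phi\|\le C$ and $\|\nabla^2\Phi\|\le C/\ell$.

Let $a,a'\in\mathbb R^d$ and $|\hat x|\le2$, and set $g=a\cdot\nabla\Phi(x)-a'\cdot\nabla\Phi(y)$. We claim that
$$|a-a'|+|a||\hat x-\hat y|\le C\|g\|\quad\text{if }|\hat y|\le4,\qquad\qquad|a|\le C\|g\|\quad\text{if }|\hat y|>4.\tag{13}$$
In the second case the two terms of $g$ have disjoint supports. In the first case, $\int gP=a\cdot\nabla P(\hat x)-a'\cdot\nabla P(\hat y)$ for every polynomial $P$ of degree at most two. Linear polynomials bound $|a-a'|$. To bound $|a||\hat x-\hat y|$, take $P(z)=\frac12(z-\hat y)\cdot O(z-\hat y)$, where $O$ is a symmetric orthogonal matrix mapping the direction of $\hat x-\hat y$ to that of $a$.

*Step 2: the drift of the density difference.* Let
$$Z_t=\sum_i\Phi(X^i_t)-\sum_j\Phi(Y^j_t),\qquad dZ_t=\mathfrak b_t\,dt+dM^Z_t,$$
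where $M^Z$ is a martingale. Let $n_t$ be the number of defects having a point in $B(x_0,8\ell)$, and let $\mathcal G_t=\{n_t=0\}$. At each fixed $t>0$ the particles of each system are almost surely distinct. In particular $Z_t=0$ on $\mathcal G_t$.

Since $V$ is even, an interacting pair contributes $\mp\nabla V(x-x')\cdot(\nabla\Phi(x)-\nabla\Phi(x'))$ to the drift. This term has norm at most $C/\ell$. The Laplacian and interaction terms common to both systems cancel. Writing the forcing term as a sum over $Y_t$ plus a sum over defects, we get
$$\|\mathfrak b_t\|\le\frac{Cn_t}\ell+\eta\Big\|\sum_jF\cdot\nabla\Phi(Y^j_t)\Big\|.$$
Replace $F$ by $F(x_0)$ in the last sum, and use the translation invariance of $\nu_0$. This gives
$$\mathbb E\|\mathfrak b_t\|\le\frac{C\,\mathbb En_t}\ell+C\eta\ell^d\Big(\epsilon(\ell)+\frac{K\ell}L\Big),\qquad\epsilon(\ell)^2:=\mathbb E_{\nu_0}\Big|\ell^{-d}\sum_j\nabla\psi(Y^j/\ell)\Big|^2.\tag{14}$$
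Apply the conditional Jensen inequality on $\mathcal G_t^c$ and use $Z_t=0$ on $\mathcal G_t$. For every $s>0$ we obtain
$$\mathcal E_{t,s}:=\mathbb E\big[\|M^Z_{t+s}-M^Z_t\|;\,\mathcal G_t\big]\le\mathbb E\|Z_{t+s}\|-\mathbb E\|Z_t\|+\int_t^{t+s}\mathbb E\|\mathfrak b_u\|\,du.\tag{15}$$

*Step 3: comparison with the relative displacement.* Fix $t>0$ and work on $\mathcal G_t$. Let $3r$ be the minimum of $\ell$ and of the smallest distance between two particles of $Y_t$. Let $\zeta$ be the first time after $t$ at which a particle of either system has moved by $r$. Set $e=F(x_0)/|F(x_0)|$, freeze the weights $\omega_i=\psi(\hat X^i_t)$ and $\omega'_j=\psi(\hat Y^j_t)$, and define, using continuous lifts,
$$\Pi_u=\sum_i\omega_i\,e\cdot(X^i_u-X^i_t)-\sum_j\omega'_j\,e\cdot(Y^j_u-Y^j_t),\qquad u\ge t.$$
Let $M^\Pi$ be the martingale part of $\Pi$, with $M^\Pi_t=0$.

Take $u\le\zeta$ and a pair $(i,j)$ with at least one nonzero weight. Either $X^i_t=Y^j_t$ and the two weights are equal, or $|X^i_t-Y^j_t|\ge3r$ and then $|X^i_u-Y^j_u|\ge|X^i_t-Y^j_t|/3$. In both cases $|\omega_i-\omega'_j|\le C|\hat X^i_u-\hat Y^j_u|$. Moreover, particles with nonzero weight are still in $B(x_0,2\ell)$. By (13), for all $a,a'$,
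$$|\omega_ia-\omega'_ja'|\le C\|a\cdot\nabla\Phi(X^i_u)-a'\cdot\nabla\Phi(Y^j_u)\|.\tag{16}$$
This inequality is trivial when both weights vanish.

Complete the pairing at time $u$ to a bijection. By Definition 2, the brackets of $M^\Pi$ and $M^Z$ are sums over the resulting pairs. Square (16) and integrate over standard Gaussian vectors $(a,a')$ with cross-covariance $Q^{ij}_u$. We find that
$$d\langle M^\Pi\rangle\le C\,d\langle M^Z\rangle\quad\text{on }[t,\zeta].$$

Let $h>0$, and let $\zeta'$ be the first time at which $\|M^Z_u-M^Z_t\|=h$. Doob's inequality gives $\mathbb P(\zeta'\le t+s,\ \mathcal G_t)\le\mathcal E_{t,s}/h$. For $\zeta''=\min\{\zeta,\zeta',t+s\}$,
$$\mathbb E\big[|M^\Pi_{\zeta''}|^2;\,\mathcal G_t\big]\le C\,\mathbb E\big[\|M^Z_{\zeta''}-M^Z_t\|^2;\,\mathcal G_t\big]\le Ch\,\mathcal E_{t,s}.$$
With Chebyshev's inequality, these two bounds give the weak type estimate
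$$h\,\mathbb P\big(|M^\Pi_{t+s}|\ge h,\ \zeta>t+s,\ \mathcal G_t\big)\le C\,\mathcal E_{t,s}.\tag{17}$$

*Step 4: the martingale must cancel the forcing.* On $\mathcal G_t\cap\mathcal G_{t+s}\cap\{\zeta>t+s\}$, two weighted particles that coincide at time $t$ coincide again at time $t+s$, since no other partner is within reach. Thus $\Pi_{t+s}=0$ on this event.

On $\mathcal G_t$, the interaction forces on coinciding weighted particles agree at time $t$. The drift of $\Pi$ at that time is therefore
$$\eta\sum_j\omega'_j\,e\cdot F(Y^j_t)\ge\frac\eta4\sum_j\omega'_j.$$
The last sum has mean $\ell^d$ and second moment at most $CK\ell^{2d}$. By the Paley–Zygmund inequality, it exceeds $\ell^d/2$ with probability at least $p_0=c/K$.

For fixed $L$ the drifts are bounded and Lipschitz, and the law of $r>0$ does not depend on $t$. Hence, with probability $1-o(1)$ as $s\to0$, uniformly in $t$, we have $\zeta>t+s$ and the drift of $\Pi$ varies by less than $\eta\ell^d/16$ on $[t,t+s]$. When all these events occur, $M^\Pi_{t+s}\le-\eta\ell^ds/16$. Taking $h=\eta\ell^ds/16$ in (17) gives
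$$\mathcal E_{t,s}\ge c\eta\ell^ds\,\big(p_0-\mathbb En_t-\mathbb En_{t+s}-o(1)\big).$$

Let $\bar n$ be the lower limit of the time averages of $\mathbb En_t$. Insert the last bound and (14) into (15), and average over $t$ along a sequence realizing $\bar n$. The terms $\mathbb E\|Z_t\|$ telescope because $Z$ is bounded. Dividing by $s$ and letting $s\to0$, we obtain
$$\eta\ell^d(p_0-2\bar n)\le\frac{C_1\bar n}\ell+C_1\eta\ell^d\Big(\epsilon(\ell)+\frac{K\ell}L\Big).\tag{18}$$

*Step 5: choice of $\ell$ and $x_0$.* For $k\in(2\pi/L)\mathbb Z^d$, let $S(k)=\mathbb E_{\nu_0}|N^{-1}\sum_je^{ik\cdot Y^j}|^2$. By translation invariance and Parseval's identity, $\epsilon(\ell)^2=\sum_k|\ell k|^2|\widehat\psi(\ell k)|^2S(k)$. Summing over dyadic $\ell\in[1,L/20]$ gives
$$\sum_\ell\epsilon(\ell)^2\le C\sum_k\frac{S(k)}{(1+|k|^2)^d}=\frac CN\,\mathbb E_{\nu_0}\sum_{i,j}g_L(Y^i-Y^j)\le CK.$$
Here $g_L$ is the periodization of the function with Fourier transform $(1+|k|^2)^{-d}$, which is bounded and decays exponentially. The last inequality follows from Assumption 2 and the Cauchy–Schwarz inequality on pairs of unit cubes.

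Let $\theta=\min\{1/20,\ p_0/(4C_1)\}$ and $\ell_0=\min\{\theta L/K,\ \eta^{-1/(d+1)}\}$. Among the $\lceil CK/\theta^2\rceil$ largest dyadic numbers below $\ell_0$, one satisfies $\epsilon(\ell)\le\theta$. All of them are at least $1$ if $L_0$ is large and $\eta_0$ is small. For this $\ell$ we have $c\ell_0\le\ell\le\ell_0$, and (18) gives
$$\bar n\ge c\min\{1,\eta\ell^{d+1}\}=c\,\eta\ell^{d+1}.$$

This bound holds for every $x_0$ in a set of volume at least $N/K$. On the other hand, $\int n_t\,dx_0\le C\ell^d\mathcal D_t$. By Fatou's lemma, $\rho\ge c\eta\ell\ge c\eta\ell_0$, which is the claim. ∎

### 5.3 Proof of Theorem 5

*Step 1: coupling one pair.* Given two starting points at distance $r$, there is a co-adapted coupling of one forced and one unforced particle such that
$$\mathbb P(X_t\ne Y_t)\le C\big(r/\sqrt t+\eta\sqrt t\big)\qquad\text{for all }t>0.\tag{19}$$
We follow the construction of [10], coordinate by coordinate. Let $\xi=X-Y$ for nearest lifts, and let $\vartheta_a=\frac\pi2\min\{|\xi_a|/\varepsilon,1\}$. With independent Brownian motions $B$ and $B'$, set
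$$dW_a=\sin\vartheta_a\,dB_a+\cos\vartheta_a\,dB'_a,\qquad d\widetilde W_a=-\sin\vartheta_a\,dB_a+\cos\vartheta_a\,dB'_a.$$
Then $d\xi_a=\eta F_a(X)\,dt+2\sigma\sin\vartheta_a\,dB_a$, and $\xi_a$ has no local time at $0$.

The function $h(s,z)=\operatorname{erf}(z/\sqrt{8\sigma^2s})$ satisfies $\partial_sh=2\sigma^2\partial_z^2h$, $\partial_z^2h(s,0)=0$ and $0\le\partial_zh\le C/\sqrt s$. For $s>0$, Itô's formula applied to $u\mapsto h(t+s-u,|\xi_a(u)|)$ gives
$$\mathbb E\,h(s,|\xi_a(t)|)\le C\big(r/\sqrt t+\eta\sqrt t\big)+C_{s,t}\,\varepsilon .$$
The laws of $(X,Y,W,\widetilde W)$ are tight as $\varepsilon\to0$. In any limit point, $W$ and $\widetilde W$ are Brownian motions in the joint filtration. Passing to such a limit and then letting $s\to0$ proves (19).

*Step 2: the coupling of the two systems.* Let $\ell\le\eta^{-1}$ be such that $L/\ell$ is an integer, and let $T=C_2\ell^2$ with $C_2$ large. Start from $X_0=Y_0$, with independent uniform particles. At each multiple of $T$, update the pairing as follows.

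- Keep the pairs that coincide.
- Partition the box into cubes of side $\ell$, with a fresh uniformly distributed offset.
- Pair as many of the remaining particles as possible within each cube, and pair the leftover ones arbitrarily.

Then run the coupling of Step 1 on every pair for a time $T$, with independent $B,B'$ for different pairs. On each block, the limit $\varepsilon\to0$ is taken for all pairs jointly with the past. It preserves the orthogonality of the noises of different pairs, so the result is a pairing coupling.

Let $\rho(t)$ be the expected fraction of pairs that do not coincide, and let $\rho_*=\sup_t\rho(t)$. Then $\mathbb E\mathcal D_t\le2N\rho_*$.

*Step 3: few particles are left over.* Let $\mu_t=\sum_i\delta_{X^i_t}-\sum_i\delta_{Y^i_t}$. For $k\ne0$ and $\kappa=\sigma^2|k|^2/2$, the Fourier mode $\widehat\mu_t(k)=\int e^{ik\cdot x}\mu_t(dx)$ satisfies
$$d\widehat\mu_t(k)=-\kappa\,\widehat\mu_t(k)\,dt+i\eta\sum_jk\cdot F(X^j_t)\,e^{ik\cdot X^j_t}\,dt+dM_t .$$
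Since $\operatorname{div}F=0$, the $X^j_t$ are independent and uniform, and the summands are centered. The forcing term thus has $L^2$ norm at most $\eta|k|\sqrt N$.

The bracket of a continuous semimartingale does not charge its zero set. Hence a pair contributes nothing to $\langle M\rangle$ while it coincides, and it contributes at rate at most $8\kappa$ otherwise. Duhamel's formula and the trivial bound $\mathbb E|\widehat\mu_t(k)|^2\le4N$ give
$$\mathbb E|\widehat\mu_t(k)|^2\le CN\big(\rho_*+\min\{1,\eta^2/|k|^2\}\big).$$

Let $Q$ be a cube of side $\ell$ at an independent uniform position. Then
$$\mathbb E\,\mu_t(Q)^2=N^{-2}\sum_{k\ne0}|\widehat{\mathbf 1}_Q(k)|^2\,\mathbb E|\widehat\mu_t(k)|^2,\qquad\sum_k|\widehat{\mathbf 1}_Q(k)|^2=N\ell^d,\qquad|\widehat{\mathbf 1}_Q|\le\ell^d.$$
The term $\rho_*$ contributes at most $C\rho_*\ell^d$. In the other term, the frequencies $|k|>1/\ell$ contribute at most $C\eta^2\ell^{d+2}\le C\eta\ell^{d+1}$. For $s\le1/\ell$, there are at most $CNs^d\le CN\ell^{1-d}s$ nonzero frequencies with $|k|\le s$. Summing over the shells $s=2^{-j}/\ell$, the low frequencies contribute at most
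$$C\ell^{d+1}\sum_ss\min\{1,\eta^2/s^2\}\le C\eta\ell^{d+1}.$$
The number of leftover pairs at a rematching time is $\frac12\sum_Q|\mu_t(Q)|$, the sum running over the cubes of the partition. Their expected fraction is therefore at most
$$\varrho=C\sqrt{(\rho_*+\eta\ell)\,\ell^{-d}}.$$
If $\ell=L$ there are no leftover pairs, and we take $\varrho=0$.

*Step 4: conclusion.* Rematching does not increase $\rho(t)$. If $C_2$ is large enough, (19) gives
$$\rho((n+1)T)\le\tfrac12\rho(nT)+\varrho+C\eta\ell,\qquad\sup_{nT\le t\le(n+1)T}\rho(t)\le\rho(nT)+C\eta\ell .$$
Since $\rho(0)=0$, we obtain $\rho_*\le2\varrho+C\eta\ell$.

If $L\le\eta^{-1/(d+1)}$, take $\ell=L$, which gives $\rho_*\le C\eta L$. Otherwise take $\ell=L/\lceil L\eta^{1/(d+1)}\rceil$. Young's inequality then gives $\rho_*\le C(\eta\ell+\ell^{-d})\le C\eta^{d/(d+1)}$. ∎

## 6 Limitations and Perspectives

- **Scope of the variance bounds.** Theorems 1–3 concern the limit $\eta\to0$ for a fixed periodic system, and estimators formed as the difference of two trajectories. They do not apply to confined dynamics on $\mathbb R^d$, to couplings outside Definition 1, or to Green–Kubo and likelihood ratio estimators [17].
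- **Explicit optimal couplings.** The coupling of Theorem 2 identifies the optimal constant but is not a practical algorithm. Beyond Remark 1, we do not know when a co-adapted coupling attains this constant.
- **Interacting fluids.** Theorems 4 and 5 concern the density of defects, not a variance. For $V\ne0$ we have no matching upper bound. We do not even know whether $\rho$ can tend to zero with $\eta$ uniformly in $L$.
- **Collective noise.** Definition 2 enters the proof of Theorem 4 only through the comparison of brackets in Step 3. It is open whether general co-adapted couplings can improve the exponent $d/(d+1)$.

## Appendix A. Proof of Proposition 1

*Analyticity.* We first show that $s\mapsto c_\xi(s)$ is real analytic. For (U), the estimate (1) also holds with the weight $e^{a|p|^2}$ for every small $a>0$, since this weight is a Lyapunov function. For (O) we read this weight as $1$.

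Fix $s_0\in\mathbb R$. Girsanov's formula extends the time-one transition operator to complex $s$ near $s_0$. By the Cauchy–Schwarz inequality, this is a holomorphic family of bounded operators on the spaces weighted by $\mathcal K_2$ and by $e^{a|p|^2}$. At $s_0$ the eigenvalue $1$ is simple and isolated. Its spectral projector and reduced resolvent are therefore holomorphic near $s_0$ [14, Chapter VII].

The projector gives $\nu_0$. The function $u_0$ is obtained by applying the reduced resolvent to $x\mapsto\mathbb E_x[J_1]$, so it is holomorphic with values in the space weighted by $\mathcal K_2$. Since $|\operatorname{Im}u_0|\le C|s-s_0|\mathcal K_2$, the function $e^{i\xi\cdot w_0}$ is holomorphic near $s_0$ with values in the space weighted by $e^{a|p|^2}$. This proves the claim. The argument applies equally to several coupling constants.

(a) For (O), read $p=0$ and $\gamma=1$ in the following formulas. The measure $\nu_0$ is the Gibbs measure of $sU$, and
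$$u_0=A\Big(\frac p\gamma-\frac s\gamma\int_0^\infty P^0_t\nabla U\,dt\Big).$$
Let $\xi\neq0$ and $k=A^\top\xi$. At $s=0$ the position is uniform and independent of the momentum, so $c_\xi(0)=0$. Differentiating $\nu_0$ and $u_0$ at $s=0$ gives
$$c'_\xi(0)=-\widehat U(-k)\Big(\beta\,\mathbb E\,e^{ik\cdot p_0/\gamma}+\frac{|k|^2}\gamma\int_0^\infty\mathbb E\,e^{ik\cdot(q_0+p_0/\gamma-q_t)}\,dt\Big),$$
where the expectations refer to the stationary free dynamics. The random variables in the exponents are centered Gaussians, so the bracket is positive. If $\widehat U(k)\ne0$, the function $c_\xi$ is thus not identically zero, and its zeros are discrete. Finitely many such $\xi$ generate $\Lambda^*$, which proves (a).

(b) Let $2n$ be the number of particles, and let $\xi=2\pi/L$, which generates $\Lambda^*$. Give each pair its own coupling constant $s_{ij}$ and expand $c_\xi$ at the origin. To compute the coefficient of a monomial, we may set to zero the constants that do not appear in it. The remaining constants define a graph on the particles. Its connected components evolve independently, and $c_\xi$ factorizes over them.

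The factor of a component with nonzero total color vanishes. Indeed, translating all its particles preserves its stationary law and its function $u_0$, but multiplies $e^{i\xi w_0}$ by an arbitrary phase. All components must therefore be neutral. This forces the degree to be at least $n$, with equality only for the $n!$ perfect matchings between opposite colors.

Each such matching contributes $\kappa^n$, where $\kappa$ is the derivative computed in (a) for two particles. It is nonzero because $\widehat V(2\pi e_1/L)\ne0$. Hence $c_\xi(s)=n!\,\kappa^ns^n+O(s^{n+1})$, which is not identically zero. ∎

## Appendix B. Proof of Lemma 4

The map $u\mapsto-\mathcal L_0u+\nu_0(u)$ is a homeomorphism of $C^\infty(\mathbb T)$, so we may work with $u=\widetilde R_0$. Let
$$\Xi_u=(G,\mathcal L_0G,\dots,\mathcal L_0^{2d}G),\qquad G=|\nabla u|^2.$$
If $P^0_sG(x)=P^0_sG(y)$ for all $s$, differentiation at $s=0$ gives $\Xi_u(x)=\Xi_u(y)$. For $a>0$, the set of $u$ such that $\Xi_u$ separates all pairs at distance at least $a$ is open. By Baire's theorem it suffices to show that this set is dense.

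Start from a Morse function $u$ for which $|\nabla^2u|^2$ takes distinct values at distinct critical points. Such functions are dense. At a critical point, $\mathcal L_0G=2\beta^{-1}|\nabla^2u|^2$. Therefore $\Xi_u$ separates the pairs in a neighborhood of each pair of distinct critical points, and this persists under small perturbations of $u$.

The other pairs at distance at least $a$ form a compact set $\mathcal Z$. For $(x,y)\in\mathcal Z$ we may assume $\nabla u(x)\ne0$. For $0\le j\le2d$, consider a perturbation of $u$ that vanishes near $y$ and equals $((z-x)\cdot\nabla u(x))^{2j+1}$ near $x$. The first variation of $G$ is
$$2(2j+1)|\nabla u(x)|^2\big((z-x)\cdot\nabla u(x)\big)^{2j}+O(|z-x|^{2j+1}).$$
The first variation of $\mathcal L_0^kG(x)$ is thus zero for $k<j$ and nonzero for $k=j$. Hence the derivative of $u\mapsto\Xi_u(x)-\Xi_u(y)$ maps onto $\mathbb R^{2d+1}$.

By compactness, a single finite-dimensional space $\mathcal H$ of perturbations achieves this on all of $\mathcal Z$. Near $\{0\}\times\mathcal Z$, the triples $(h,x,y)$ with $h\in\mathcal H$ and $\Xi_{u+h}(x)=\Xi_{u+h}(y)$ then form a manifold of dimension $\dim\mathcal H-1$. Its projection to $\mathcal H$ has measure zero. So there are arbitrarily small $h$ for which $\Xi_{u+h}$ separates all pairs in $\mathcal Z$. ∎
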